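# Sharp Relative Decoding Bounds for Sinkhorn Relaxations of Nonnegative Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn-Reparameterized Primal-Dual Optimization (SRPD) attacks the quadratic assignment problem by optimizing a soft assignment and decoding it. Its decoding guarantee is additive, although solvers are judged by relative gaps. We determine what relative guarantee is possible for nonnegative costs without self-interaction terms. Every $n\times n$ doubly stochastic matrix of total binary entropy $H$ can be rounded to a permutation at a loss of a factor at most $\min\{n,e^{H/3}\}$. An explicit instance forces a factor $n-1$ and shows that the exponent $1/3$ is optimal. For Koopmans–Beckmann costs, the worst factor is $n-O(\sqrt n)$, and the optimal exponent is $1/5$ up to a polynomial factor in $H$. For a finite Sinkhorn output with row residual $r<2$, the loss is at most $n/(1-r/2)^2$. This is asymptotically tight at every Sinkhorn depth, and a randomized polynomial-time decoder attains it with $n+3$ in place of $n$. Greedy decoding has no finite factor.

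## 1 Introduction

Continuous solvers for the quadratic assignment problem (QAP) replace permutations by soft assignments (Zaslavskiy et al., 2008; Vogelstein et al., 2015). They rely on a cheap soft assignment leading to a cheap permutation. Anonymous (2026) makes this quantitative for SRPD. For a finite Sinkhorn output $X$ with greedy decoding $P_G(X)$, that paper proves

$$f(P_G(X))\le f(X)+\frac{nM}{\log 2}\,H(X). \tag{1}$$

Here $H$ is the total binary entropy, and $M$ bounds the partial derivatives of the objective $f$ on the unit cube. Any penalty coefficient above $nM/\log 2$ is consequently exact.

One large cost inflates $M$ even if no good solution uses it. Inequality (1) therefore does not control the relative gaps by which SRPD is evaluated. We ask how far it can be strengthened to a bound on the *ratio* of decoded cost to soft cost, in terms of the dimension, the integrality violation and the Sinkhorn residual.

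For nonnegative objectives without self-interaction terms, defined in (2), we obtain the following answers.

- **The integrality gap.** The worst ratio over doubly stochastic matrices lies between $n-1$ and $n$. For Koopmans–Beckmann objectives it is $n-O(\sqrt n)$. The best earlier general upper bound that we know is $(n-1)^2+1$.
- **The dependence on entropy.** For doubly stochastic $X$, the ratio is at most $e^{H(X)/3}$. This gives a multiplicative exact penalty whose optimal coefficient, $1/3$, depends on neither the data nor $n$. The quadratic violation has no such coefficient. For Koopmans–Beckmann objectives, the optimal exponent as $H\to\infty$ is $1/5$.
- **The cost of truncation.** At row residual $r<2$, the ratio is at most $n/(1-r/2)^2$. This is asymptotically tight at every depth and asymptotically attained in randomized polynomial time. Greedy decoding has unbounded ratio already for $n=3$.

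## 2 Related Work

### 2.1 Rounding and Exact Penalties

Every doubly stochastic matrix is a convex combination $\sum_s\theta_sP_s$ of at most $(n-1)^2+1$ permutations (Marcus & Ree, 1959). For nonnegative costs, $f(X)\ge\sum_s\theta_s^2f(P_s)$, which gives the quadratic bound quoted above. Generic matrices need that many terms, so counting terms cannot improve it.

Arora et al. (2002) round fractional assignments with additive error. Pikhurko (2010) and Breitung et al. (2026) round them for particular graph distances. Additive exact penalties with data-dependent coefficients are standard; recent examples are Soh (2026, Theorem 2.1) and Anonymous (2026, Theorem 4.2). Those penalties allow signed costs, which ours does not.

### 2.2 Random Permutations and Spanning Trees

Our rounding distribution is due to Niazadeh et al. (2021), who introduced it as a Bernoulli factory and proved that it has the prescribed marginals. Our contribution is the bound on its pair correlations and the consequences of that bound. We also use classical facts about effective resistance (Lyons & Peres, 2016), the cycle decomposition of a Markov chain (Qian & Qian, 1982), and Wilson's (1996) theorem.

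## 3 Rounding with Controlled Pair Correlations

### 3.1 Objectives and Integrality Functions

Let $n\ge2$, and let $\mathcal B_n$ be the set of doubly stochastic matrices. A *cell* is a pair $a=(i,j)$. Two distinct cells *conflict* if they share a row or column, and are *disjoint* otherwise. We identify a permutation $\pi$ with its set of cells and with its matrix $P$. Throughout,

$$f(X)=\sum_a c_aX_a+\sum_{a,b\ \text{disjoint}}c_{ab}X_aX_b,\qquad c_a,c_{ab}\ge0, \tag{2}$$

where the pairs are ordered. Write $v^\star=\min_\pi f(\pi)$.

The *Koopmans–Beckmann (KB)* case is

$$f(X)=\operatorname{tr}(FXDX^\top)+\operatorname{tr}(C^\top X),\qquad F,D,C\ge0 \text{ entrywise}.$$

As in SRPD, $F$ and $D$ have zero diagonals. Here $c_{(i,j),(k,l)}=F_{ik}D_{lj}$.

With $h(x)=-x\log x-(1-x)\log(1-x)$, put

$$H(X)=\sum_a h(X_a),\qquad Q(X)=\sum_aX_a(1-X_a),\qquad r(X)=\|X\mathbf 1-\mathbf 1\|_1 .$$

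The matrix $\mathcal S_K(Z)$ is obtained from the entrywise exponential of $Z$ by $K$ cycles of row normalization followed by column normalization. It is positive and column-stochastic.

### 3.2 The Arborescence Distribution

Let $X\in\mathcal B_n$ be positive. Given $\pi$, assign weight $X_{u,\pi(v)}$ to each arc $u\to v$ on $[n]$. An *arborescence* is a spanning tree directed toward its root, weighted by the product of its arc weights. By the matrix-tree theorem, the total weight $\tau(\pi)$ of arborescences with a given root is a principal cofactor of $I-XP^\top$. It is positive and independent of the root. Niazadeh et al. (2021) consider

$$\mu(\pi)=\frac{\tau(\pi)}{W}\prod_iX_{i,\pi(i)}, \tag{3}$$

where $W$ normalizes the sum to one.

For cell weights $\omega\ge0$, let $\Omega_i(\pi)$ be the largest weight of a cell that conflicts with $(i,\pi(i))$.

**Theorem 3.1 (Pair correlations).** *For every $X\in\mathcal B_n$, there are a distribution $\mu$ with $\mu(a\in\pi)=X_a$ and numbers $R_a\ge0$ such that*

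$$\mu(a,b\in\pi)\le X_aX_b\big(1+\sqrt{R_aR_b}\big) \tag{4}$$

*for all disjoint $a,b$, and*

$$\frac12\sum_aX_aR_a\omega_a\le\mathbb E_\mu\Big[\sum_i\Omega_i-\max_i\Omega_i\Big] \tag{5}$$

*for all $\omega\ge0$. In particular, $\sum_aX_aR_a\le2(n-1)$. For positive $X$, one may take $\mu$ from (3).*

Individual correlations can be arbitrarily large, but (5) limits their average effect. For $\pi$ in the support of $\mu$, define

$$\Theta(\pi)=\max\Big\{1,\ \max_{a\ne b\in\pi}\frac{\mu(\{\pi':a,b\in\pi'\})}{X_aX_b}\Big\}.$$

Comparing the coefficients of each $c_a$ and $c_{ab}$ gives $\mathbb E_\mu[f/\Theta]\le f(X)$. Jensen's inequality then yields

$$v^\star\le f(X)\exp(\mathbb E_\mu\log\Theta). \tag{6}$$

### 3.3 A Cycle-Exchange Decoder

The following decoder avoids sampling from (3).

**Algorithm 1.** The input is a positive $X\in\mathcal B_n$ with least entry $x_{\min}$.

1. Draw $\pi$ from any Birkhoff decomposition of $X$.
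2. Repeat $N=\lceil n\log(2/x_{\min}^2)\rceil$ times:
   - Choose $i$ uniformly, and choose $j$ with probability $X_{i,\pi(j)}$. If $j=i$, end this repetition.
   - Draw an arborescence rooted at $i$ with probability proportional to its weight. Adding the arc $i\to j$ creates a cycle $\gamma$.
   - With probability $1/|\gamma|$, simultaneously replace $\pi(u)$ by $\pi(v)$ for every arc $u\to v$ of $\gamma$.
3. Return the cheapest result of $3(n+2)$ independent runs of steps 1 and 2.

## 4 Theoretical Analysis

All statements concern objectives of the form (2). The theorems are proved in Appendix A, and Section 5 supplies the matching examples.

### 4.1 Relative Objective Bounds

**Theorem 4.1 (Dimension and entropy).** *For every $X\in\mathcal B_n$,*

$$v^\star\le\min\{n,\ e^{H(X)/3}\}\,f(X).$$

The product structure of KB costs barely affects the dependence on $n$, but it changes the entropy exponent.

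**Theorem 4.2 (KB objectives).** *There is an absolute constant $C_0$ such that every KB objective and every $X\in\mathcal B_n$ satisfy*

$$v^\star\le C_0\,(1+H(X))^8\,e^{H(X)/5}f(X).$$

**Theorem 4.3 (Finite Sinkhorn outputs).** *If $X$ is column-stochastic and $r(X)<2$, then*

$$v^\star\le\frac{n\,f(X)}{(1-r(X)/2)^2}.$$

*If $X$ is also positive and all data are rational, an algorithm with expected polynomial running time returns, with probability at least $1/2$, a permutation of cost at most $(n+3)f(X)/(1-r(X)/2)^2$.*

This is a guarantee relative to the given $X$. It makes no claim about finding a good $X$.

### 4.2 Exact Penalization

**Corollary 4.4 (A universal coefficient).** *For $\lambda\ge1/3$,*

$$\min_{X\in\mathcal B_n}f(X)e^{\lambda H(X)}=v^\star .$$

*If $\lambda>1/3$ and $v^\star>0$, the minimizers are exactly the optimal permutations. No $\lambda<1/3$ gives this identity for all $n$ and all objectives (2). With $Q$ in place of $H$, no constant $\lambda$ does, even for KB objectives.*

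*Proof.* By Theorem 4.1, the penalized value is at least $v^\star e^{(\lambda-1/3)H(X)}$. On $\mathcal B_n$, the entropy vanishes exactly at permutations. For the negative statements, let $m\to\infty$ in Proposition 5.1. ∎

The doubly stochastic domain is essential. Proposition 5.2 shows that the identity fails over the range of every finite Sinkhorn map.

## 5 Extremal Instances

### 5.1 Doubly Stochastic Assignments

**Proposition 5.1.** *For each $m\ge2$ and each row of the table, there are an objective with $0/1$ data and a matrix $X\in\mathcal B_n$ such that $v^\star=1$ and $f(X)=1/m$.*

| Objective | $n$ | $H(X)$ | $Q(X)$ |
|---|---|---|---|
| General | $m+1$ | $\le3(\log m+1)$ | $<3$ |
| KB | $2m+1$ | $\le5(\log m+1)$ | $<5$ |

*Proof.* In both constructions, the linear cost is $0$ on the support of $X$ and $1$ elsewhere. Unspecified coefficients are zero.

For the first, use indices $0,\dots,m$ and let $X$ be the average of the transpositions $(0\ s)$. Set $c_{(0,s),(s,0)}=1$ for $s\in[m]$.

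For the second, use indices $0$ and $s,s'$ for $s\in[m]$. Let $X$ be the average of the cycles $0\to s\to s'\to0$, and set $F_{ss'}=D_{0s'}=1$.

In each case, the only permutations in the support are the $m$ being averaged, and each costs $1$. Every other permutation pays a linear cost. The soft cost is $m\cdot m^{-2}$. There are respectively $3m$ and $5m$ fractional entries, each equal to $1/m$ or $1-1/m$. Finally, $m\,h(1/m)\le\log m+1$. ∎

The first ratio equals $n-1$ and is at least $e^{H/3-1}$. The second is at least $e^{H/5-1}$.

### 5.2 Every Sinkhorn Depth

**Proposition 5.2.** *Let $k\ge2$ and $n\ge k^2+2k-1$. There is a KB objective with $0/1$ data and $v^\star=1$ having the following property. For every $K\ge1$ and every $\sigma\in[0,\frac{k}{k+1}]\cup\{1\}$, some sequence of finite matrices $Z_t$ satisfies*

$$r(\mathcal S_K(Z_t))\to2(1-\sigma),\qquad f(\mathcal S_K(Z_t))\to\sigma^2/k^2 .$$

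*For $\sigma=1$, the limiting value is attained in $\mathcal B_n$.*

The construction is in Appendix A.6. The largest admissible $k$ has $k^2=n-O(\sqrt n)$. Theorem 4.3 is therefore asymptotically tight, including its leading constant, for every fixed residual in $[0,2)$ and every depth. At $\sigma=0$, the soft cost tends to zero while $v^\star=1$, so the residual threshold $2$ cannot be raised.

### 5.3 Greedy Decoding

SRPD's decoder repeatedly selects the largest remaining entry and deletes its row and column. For small $t>0$, let

$$X=\frac{1-2t}{2}\begin{pmatrix}1&0&1\\0&1&1\\1&1&0\end{pmatrix}+tI+\frac t3\mathbf 1\mathbf 1^\top,\qquad f(Y)=Y_{33}+t\sum_jY_{1j}.$$

This matrix is positive and doubly stochastic, so $X=\mathcal S_K(\log X)$ for all $K$. The decoder selects $(1,1)$ and $(2,2)$ and is then forced to take $(3,3)$. It pays $1+t$, whereas $f(X)=7t/3$ and $v^\star=t$. A relative guarantee thus requires a different decoder.

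## 6 Conclusion

For nonnegative objectives (2), the best relative counterpart of SRPD's decoding bound is linear in $n$ and diverges quadratically as the residual approaches $2$. On the Birkhoff polytope, binary entropy gives a dimension-free bound, and the quadratic violation cannot.

We have not located the exact gap within $[n-1,n]$. Nor have we found the least universal penalty coefficient for KB objectives alone, which lies in $[1/5,1/3]$. Our KB examples use linear costs and nonmetric distances, so more restricted classes may admit better bounds.

## A Proofs for the Theoretical Results

The standard basis row vectors are written $\mathbf e_j$.

### A.1 Green Functions and Spanning Trees

Let $X\in\mathcal B_n$ be positive. Since $XP^\top$ is positive and doubly stochastic, the left and right kernels of $P-X$ consist of the constant vectors. For a cell $a=(i,j)$, there is therefore a unique row vector $g=g^{\pi,a}$ with

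$$g(P-X)=\mathbf e_j-\mathbf e_{\pi(i)},\qquad g_i=0. \tag{7}$$

Put $G_a(\pi)=\max_kg_k\ge0$.

**Lemma A.1.** *For every $\pi$ and every $\omega\ge0$,*

$$\frac12\sum_aX_a\omega_aG_a(\pi)\le\sum_i\Omega_i(\pi)-\max_i\Omega_i(\pi).$$

*Proof.* Relabel columns so that $P=I$. Diagonal cells have $G_a=0$. For $a=(i,j)$ with $i\ne j$, the vector $g$ is nonconstant. At every $l\ne j$, equation (7) gives $g_l\le\sum_kg_kX_{kl}<\max g$. Hence $G_a=g_j$. Moreover,

$$\sum_{k,l}X_{kl}(g_k-g_l)^2=2g(I-X)g^\top=2g_j .$$

View each off-diagonal cell $(k,l)$ as a separate undirected edge of conductance $X_{kl}$. Let $\mathcal R_a$ be the effective resistance between the endpoints of $a$. Dirichlet's principle bounds $(g_j-g_i)^2$ by $\mathcal R_a$ times the displayed energy. Thus $G_a\le2\mathcal R_a$.

By Kirchhoff's formula, $X_a\mathcal R_a$ is the probability that $a$ belongs to a spanning tree drawn in proportion to its product of conductances. The left side of the lemma is therefore at most the expected $\omega$-weight of this tree. Root the tree at a maximizer of $\Omega_i$, and charge each edge to its endpoint farther from the root. Every other vertex $i$ is charged once, by at most $\Omega_i$. ∎

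### A.2 Pair Correlations

*Proof of Theorem 3.1.* Suppose first that $X$ is positive. Use (3) and set $R_a=\mathbb E_\mu G_a$. Lemma A.1 gives (5). By relabeling rows, it suffices to verify the marginals and (4) for rows 1 and 2.

**A determinantal representation.** Let $x_i$ be row $i$ of $X$. Let $\Xi$ have independent rows $\xi_i$, with $\Pr(\xi_i=\mathbf e_j)=X_{ij}$, and put $\eta_i=\xi_i-x_i$. Expectations without a subscript refer to $\Xi$. For zero-sum vectors $u,v$, define

$$\phi(u)=\det(z,u,\eta_3,\dots,\eta_n),\qquad B(u,v)=\mathbb E[\phi(u)\phi(v)]/W,$$

where $z$ is any vector of sum one. The choice of $z$ is immaterial because $n$ zero-sum vectors are dependent. The form $B$ is symmetric and positive semidefinite.

Unless $\Xi$ is a permutation, $\det\Xi=0$. If $\Xi=P$, then $P-X$ has zero row and column sums, so all its cofactors have a common value $\kappa$. Taking adjugates in $I-XP^\top=(P-X)P^\top$ gives $\tau(\pi)=\kappa\det P$. Expansion along the first row, together with $\sum_i\eta_i=0$, gives

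$$\kappa=\phi(\eta_2)=-\phi(\eta_1). \tag{8}$$

Thus $\mu$ has density $\kappa\det\Xi/W$ relative to the law of $\Xi$.

For every fixed zero-sum $u$,

$$\mathbb E[\phi(u)\det\Xi\mid\xi_1,\xi_2]=W\,B(\xi_2-\xi_1,u). \tag{9}$$

To see this, expand $\xi_k=\eta_k+x_k$ in the determinant for each $k\ge3$. A term containing $x_k$ does not depend on $\eta_k$, whereas $\phi(u)$ is linear in that mean-zero vector. Such terms contribute zero. The remaining term is $\det(\xi_1,\xi_2,\eta_3,\dots,\eta_n)=\phi(\xi_2-\xi_1)$.

**The correlation formula.** Put $\alpha_j=\mathbf e_j-x_1$, $\beta_l=\mathbf e_l-x_2$ and $\Delta=x_2-x_1$. Write

$$\mu(\pi(1)=j,\pi(2)=l)=X_{1j}X_{2l}\,\rho_{jl}.$$

Using (9) with each expression in (8), we obtain

$$\rho_{jl}=B(\beta_l-\alpha_j+\Delta,\ \beta_l)=B(\alpha_j-\beta_l-\Delta,\ \alpha_j).$$

This includes $j=l$, when all three quantities vanish. Hence $B(\beta_l+\Delta,\beta_l)=B(\alpha_j-\Delta,\alpha_j)$ for all $j,l$, so both sides equal one constant. Averaging $\rho_{jl}$ with weights $X_{1j}X_{2l}$ shows that this constant is $1$. Consequently,

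$$\rho_{jl}=1-B(\alpha_j,\beta_l),\qquad B(\alpha_j,\alpha_j)=1+B(\Delta,\alpha_j). \tag{10}$$

Averaging the first identity over $l$ recovers the marginal $X_{1j}$.

**Comparison with Green functions.** For $g=g^{\pi,(1,j)}$, equation (7) reads $\sum_kg_k\eta_k=\alpha_j-\eta_1$, with $g_1=0$. Applying $\phi$ gives $g_2\kappa=\phi(\alpha_j)+\kappa$. By (9) and (10),

$$\mathbb E_\mu g_2=1+B(\Delta,\alpha_j)=B(\alpha_j,\alpha_j).$$

Thus $B(\alpha_j,\alpha_j)\le R_{(1,j)}$. Exchanging rows 1 and 2 leaves $B$ unchanged and gives $B(\beta_l,\beta_l)\le R_{(2,l)}$. Cauchy–Schwarz in (10) proves (4).

**Boundary matrices.** Approximate $X$ by positive doubly stochastic matrices. Along a subsequence, $\mu$ converges. So does $R_a$ for every cell with $X_a>0$, because $X_aR_a\le2(n-1)$ along the sequence. Set $R_a=0$ on the other cells. All assertions pass to the limit. ∎

### A.3 Dimension and Entropy Bounds

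*Proof of Theorem 4.1.* By continuity, assume that $X$ is positive. Expectations now refer to $\mu$. Inequality (4) gives

$$\Theta(\pi)\le1+\frac12\sum_{a\in\pi}R_a. \tag{11}$$

Hence $\mathbb E\Theta\le n$, and (6) gives $v^\star\le nf(X)$.

Let $\psi(x)=-(1-x)\log(1-x)$. Split $H=H_0+H_1$, where $H_0=-\sum_aX_a\log X_a$ and $H_1=\sum_a\psi(X_a)$. Since $\min\{H_0/2,H_1\}\le H/3$, it suffices to prove the bound with each of the factors $e^{H_0/2}$ and $e^{H_1}$.

We have $\mu(a,b\in\pi)\le\sqrt{X_aX_b}$, so $\Theta(\pi)^2\le\prod_{a\in\pi}X_a^{-1}$. Therefore $\mathbb E\log\Theta\le H_0/2$, which gives the first factor.

For the second, choose a largest entry $m_i=X_{i,j_i}$ in each row and put $d_i=1-m_i$.

**Case 1: every $m_i>1/2$.** The chosen cells form a permutation, so $f(X)\ge v^\star\prod_im_i$. The concave function $\psi$ is subadditive. Row $i$ therefore contributes at least $\psi(m_i)+\psi(d_i)=h(m_i)\ge\log(1/m_i)$ to $H_1$, as required.

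**Case 2: some $m_i\le1/2$.** Call row $i$ *moved* if $\pi(i)\ne j_i$, an event of probability $d_i$. Define

$$\delta(\pi)=\min\{d_i:i\text{ is moved}\},\qquad\omega_a=\min\{d_i:a\text{ conflicts with }(i,j_i)\},$$

with empty minima equal to $1$. Then $\delta(\pi)\le\omega_a$ for all $a\in\pi$. Also $\Omega_i\le U_i$, where $U_i=1$ if $i$ is moved and $U_i=d_i$ otherwise. Put

$$y=\mathbb E\sum_iU_i=\sum_id_i(1+m_i).$$

The sum of a vector's coordinates minus their maximum is nondecreasing in each coordinate. Thus (5) and (11) imply

$$\mathbb E[\Theta\delta]\le y+\mathbb E[\delta-\max_iU_i].$$

Let $d^*=\max_id_i$. The variable $\delta-\max_iU_i$ equals $1-d^*$ if no row is moved, and is at most $d^*-1$ otherwise. The first event has probability at most $\min_im_i\le1/2$. Hence $\mathbb E[\Theta\delta]\le y$. Jensen's inequality and $\log y\le2y/5$ now give

$$\mathbb E\log\Theta\le\log y+\mathbb E\log(1/\delta)\le\frac25y+\sum_id_i\log(1/d_i).$$

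The last sum is $\sum_i\psi(m_i)$. Every other entry $x$ of row $i$ satisfies $x\le1/2$ and $m_i\le1-x$, so

$$\psi(x)\ge x(1-x)(1+x/2)\ge\tfrac25x(2-x)\ge\tfrac25x(1+m_i).$$

These entries contribute at least $2y/5$ to $H_1$. Therefore $\mathbb E\log\Theta\le H_1$, and (6) finishes the proof. ∎

### A.4 The Koopmans–Beckmann Exponent

*Proof of Theorem 4.2.* We choose a typical permutation from $\mu$. The correlation bound controls all its pairs of cells except one, and the product form of the cost controls that pair.

**Preparation.** Relabel columns so that all entries exceeding $1/2$ are diagonal, and call their indices *anchored*. Whenever the off-diagonal support contains a directed cycle of anchored indices, subtract its least entry along the cycle and add that amount to the corresponding diagonal entries. This process terminates. It does not increase $H$, and overall it at most doubles each entry, so it multiplies $f$ by at most $4$. We may thus assume that no such cycle exists.

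Put $d_v=1-X_{vv}$ for anchored $v$, and $d_v=1$ otherwise. Since $h(x)\ge\min\{x,1-x\}$, we have $\sum_vd_v\le H$. Let $T=11(1+H)$.

Set $\omega_{vv}=1$ and $\omega_{uv}=\min\{d_u,d_v\}\ge X_{uv}$ for $u\ne v$. Take $\mu$ and $R$ from Theorem 3.1. If $\pi(v)=v$, then $\Omega_v\le d_v$. Otherwise $\Omega_v\le1$, and this case has probability at most $d_v$. Hence (5) gives $\sum_aX_aR_a\omega_a\le4T$.

**A typical permutation.** By Markov's inequality and (4), each of the following fails with probability at most $1/T$:

$$\sum_{a\in\pi}R_a\omega_a\le4T^2,\qquad\sum_{a\in\pi}c_a+\sum_{a\ne b\in\pi}\frac{c_{ab}}{1+\sqrt{R_aR_b}}\le Tf(X). \tag{12}$$

Call $(u,v,w)$ a *triple* of $\pi$ if $\pi(u)=v\ne u$ and $\pi(v)=w$. Let $p_{uw}(v)$ be its probability, and put $m_{uw}=\sum_vp_{uw}(v)$. Then $\sum_{u,w}m_{uw}\le\sum_vd_v\le T$. When $m_{uw}>0$, let $\bar F_{uw}$ and $\bar D_{uw}$ be the means of $F_{uv}$ and $D_{wv}$ under $p_{uw}(v)/m_{uw}$. Since $p_{uw}(v)\le\min\{X_{uv},X_{vw}\}$,

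$$\sum_{u,w}m_{uw}^2\bar F_{uw}\bar D_{uw}\le\sum_{u,w,k,j}F_{uk}X_{kw}D_{wj}X_{uj}\le f(X).$$

For each of the following four conditions, the expected number of triples violating it is therefore at most $1/T$:

$$F_{uv}\le T^2\bar F_{uw},\quad D_{wv}\le T^2\bar D_{uw},\quad m_{uw}\ge d_ud_w/T^3,\quad m_{uw}\bar F_{uw}\bar D_{uw}\le Tf(X).$$

The same argument applies to $(F^\top,D^\top)$, which defines the same objective. With probability at least $1-8/T$, every triple thus satisfies

$$F_{uv}D_{wv}+F_{vu}D_{vw}\le\frac{2T^8f(X)}{d_ud_w}. \tag{13}$$

Finally, the nonnegative variable

$$L(\pi)=\sum_{a\in\pi}\log\frac1{X_a}+\sum_{a\notin\pi}\log\frac1{1-X_a}$$

has mean $H$. It is at most $H+1$ with probability at least $1/(H+1)>10/T$. Fix $\pi$ in the support of $\mu$ satisfying this inequality, (12) and (13). If $\pi$ is the identity, (12) already proves the theorem.

**Counting entropy.** For each nonfixed index $u$, put $\ell_u=\log(1/d_u)$. Let $v$ maximize this quantity. Write $A=\ell_v$, and let $A'$ be the sum over the other nonfixed indices. We claim that

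$$3A+2A'\le L(\pi)\le H+1. \tag{14}$$

The missing diagonal cells contribute at least $A+A'$. Each off-diagonal cell of $\pi$ contributes at least the $\ell$-value of either endpoint.

The cycle through $v$ contains an unanchored index $z$, for which $\ell_z=0$. If $z=v$, then $A=A'=0$. Otherwise, charge the arcs on the path from $z$ to $v$ to their heads, and all other off-diagonal arcs to their tails. This counts $v$ twice and every other nonfixed index except $z$ once. The contribution is at least $2A+A'$, proving (14).

**Bounding the cost.** Let $(u,v,w)$ be the triple centered at $v$. In any pair $a,b\in\pi$ other than $\{(u,v),(v,w)\}$, at least one cell avoids the index $v$. Hence

$$\log\frac1{\sqrt{\omega_a\omega_b}}\le\frac{A+\min\{A,A'\}}2\le\frac{3A+2A'}5 .$$

By (12) and (14), these pairs and the linear terms cost at most $5T^3e^{(H+1)/5}f(X)$ in total.

By (12), the remaining pair costs at most $5T^3e^Af(X)$. By (13), it also costs at most $2T^8e^{A'}f(X)$. Here $\ell_u+\ell_w\le A'$ is clear if $u\ne w$. If $u=w$, the 2-cycle contains an unanchored index, and $\ell_u\le\ell_v$ forces $\ell_u=0$. Since $\min\{A,A'\}\le(H+1)/5$, the theorem follows. ∎

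### A.5 Finite Sinkhorn Outputs and Efficient Decoding

*Proof of Theorem 4.3.* Put $\sigma=1-r(X)/2>0$. The deviations of the row sums from $1$ add to zero, so every set $S$ of rows has mass at least $|S|-(1-\sigma)$. For a set $S'$ of columns with $q=|S|+|S'|-n\ge1$, it follows that

$$\sum_{i\in S,\ j\in S'}X_{ij}\ge q-(1-\sigma)\ge\sigma q.$$

These are the cut conditions for a flow of value $n\sigma$ with cell capacities $X_{ij}$ and row and column capacities $\sigma$. Max-flow min-cut gives $X'\in\mathcal B_n$ with $\sigma X'\le X$. Hence $f(X')\le f(X)/\sigma^2$, and Theorem 4.1 proves the first assertion.

For the algorithm, put $t=\min_aX_a/10$ and $X''=(1-t)X'+t\mathbf 1\mathbf 1^\top/n$. This matrix is positive, doubly stochastic, and entrywise at most $(1+\frac1{10n})X/\sigma$. Since $(n+2)(1+\frac1{10n})^2\le n+3$, it remains to show that Algorithm 1 achieves the factor $n+2$ on a positive $X\in\mathcal B_n$. It runs in expected polynomial time, because an arborescence can be sampled arc by arc using matrix-tree determinants.

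**One step.** Relabel columns so that the current permutation is $I$. For a directed cycle $\gamma$ of length at least two, consider the spanning subgraphs in which every outdegree is one and $\gamma$ is the only cycle. Let $w(\gamma)$ be their total weight divided by $\tau(I)$.

The cycle is proposed from each of its vertices with probability $w(\gamma)/n$. It is therefore applied with probability $w(\gamma)/n$. Deleting a cycle arc $a=(i,j)$ gives a bijection with arborescences rooted at $i$, so $\sum_{\gamma\ni a}w(\gamma)=X_a$. Thus an absent cell enters with probability $X_a/n$, and a present cell leaves with probability $(1-X_a)/n$. The marginals remain $X$.

Let $b=(k,l)$ be a second absent cell. By the same bijection, $a$ and $b$ enter together with probability $X_a/n$ times the probability that the arborescence path from $j$ to $i$ uses $b$. Wilson's theorem states that this path is distributed as the loop erasure of the Markov chain $X$, started at $j$ and stopped at $i$. The expected numbers of visits before stopping solve (7), so the chain traverses $b$ at most $G_aX_b$ times in expectation. By symmetry, the probability of joint entry is at most $X_aX_b(G_a+G_b)/(2n)$.

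**Many steps.** For disjoint $a,b$, let $p_t=\Pr(a,b\in\pi_t)$. The pair is lost with probability at least $p_t(1-X_a)/n$. It is completed from a single present cell with probability at most $[(X_b-p_t)X_a+(X_a-p_t)X_b]/n$. Therefore

$$p_{t+1}\le\Big(1-\frac1n\Big)p_t+\frac{X_aX_b}n\Big(2+\frac12\mathbb E[G_a(\pi_t)+G_b(\pi_t)]\Big).$$

Set $\tilde R_a=\frac1n\sum_{t<N}(1-\frac1n)^{N-1-t}\,\mathbb EG_a(\pi_t)$. The choice of $N$ and Lemma A.1 give

$$p_N\le X_aX_b\,\frac{5+\tilde R_a+\tilde R_b}2,\qquad\sum_aX_a\tilde R_a\le2(n-1).$$

For $\tilde\Theta=\frac12(5+\sum_{a\in\pi_N}\tilde R_a)$, we obtain $\mathbb E[f(\pi_N)/\tilde\Theta]\le f(X)$ and $\mathbb E\tilde\Theta\le n+\frac32$.

If $f(X)=0$, then $f$ vanishes identically. Otherwise, let $\mathcal E$ be the event $f(\pi_N)>(n+2)f(X)$. Cauchy–Schwarz gives

$$\Pr(\mathcal E)^2\le\mathbb E[\mathbf 1_{\mathcal E}/\tilde\Theta]\;\mathbb E\tilde\Theta\le\frac{n+3/2}{n+2}.$$

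All $3(n+2)$ runs fail with probability at most $e^{-3/4}<1/2$. ∎

### A.6 A Lower Bound at Every Depth

*Proof of Proposition 5.2.* Assume $n=k^2+2k-1$. For larger $n$, append an identity block to the matrices below, with linear cost $0$ on its diagonal and $1$ on all other new cells.

**The instance.** The rows are $A_1,\dots,A_k$, the grid points $s=(p,q)\in[k]^2$, and $k-1$ dummy rows. The columns are $B_1,\dots,B_k$, the same grid points, and $k-1$ dummy columns. For $u,v\in[0,1]$, define the column-stochastic matrix $X(u,v)$ by the table below, with all other entries zero.

| Row | Column | Entry |
|---|---|---|
| $A_p$ | any dummy | $1/k$ |
| $A_p$ | $(p,q)$ | $u/k^2$ |
| $(p,q)$ | $(p,q)$ | $1-u/k^2$ |
| $(p,q)$ | $B_q$ | $v/k^2$ |
| any dummy | $B_q$ | $(1-v/k)/(k-1)$ |

Let $C$ be $0$ on the listed cells and $1$ elsewhere. Set $F_{A_p,(p,q)}=D_{B_q,(p,q)}=1$ for all $p,q$, and set the other entries of $F$ and $D$ to zero.

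Two listed cells $(A_p,s')$ and $(s,B_q)$ interact only if $s=s'=(p,q)$. Indeed, $F$ forces the first coordinates to agree and $D$ forces the second. No other listed cells interact. Hence

$$f(X(u,v))=uv/k^2 .$$

A permutation using only listed cells must send some $A_p$ to a grid point $(p,q)$, since there are only $k-1$ dummy columns. It must then send $(p,q)$ to $B_q$ and pay $1$. A single such route can be completed at no further cost, so $v^\star=1$.

The three types of rows have sums

$$r_1=1-\frac{1-u}k,\qquad r_2=1+\frac{v-u}{k^2},\qquad r_3=1+\frac{1-v}{k-1}.$$

Thus $X(\sigma,\sigma)$ has residual $2(1-\sigma)$ and cost $\sigma^2/k^2$.

**Running Sinkhorn backward.** One normalization cycle maps $X(u,v)$ to a matrix of the same form, with parameters determined by

$$\frac{u'}{k^2-u'}=\frac u{k^2-u}\cdot\frac{r_2}{r_1},\qquad\frac{v'}{k-v'}=\frac v{k-v}\cdot\frac{r_3}{r_2}. \tag{15}$$

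On the square $\Sigma=[0,\frac k{k+1}]^2$, we have $0<r_1\le r_2\le r_3$. Fix a target $(u',v')\in\Sigma$. Map $(u,v)\in\Sigma$ to the point $(\tilde u,\tilde v)$ defined by

$$\frac{\tilde u}{k^2-\tilde u}=\frac{u'}{k^2-u'}\cdot\frac{r_1}{r_2},\qquad\frac{\tilde v}{k-\tilde v}=\frac{v'}{k-v'}\cdot\frac{r_2}{r_3},$$

where the row sums are evaluated at $(u,v)$. This map is continuous and satisfies $0\le\tilde u\le u'$ and $0\le\tilde v\le v'$. By Brouwer's theorem it has a fixed point in $\Sigma$, which solves (15).

Every point of $\Sigma$ therefore has a preimage in $\Sigma$, and hence a $K$-fold preimage. The matrix $X(1,1)$ is doubly stochastic and is its own preimage. In either case, some matrix $X_0$ with no zero row or column is mapped to $X(\sigma,\sigma)$ by $K$ cycles.

Normalization is continuous at such matrices. Taking $Z_t=\log(X_0+t^{-1}\mathbf 1\mathbf 1^\top)$ entrywise gives $\mathcal S_K(Z_t)\to X(\sigma,\sigma)$. ∎
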